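# On Virtual Network Function Placement with Simple Paths: A Stronger Compact Formulation and Its Guarantees on Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When network services run as software, an operator must decide where to install them and how to steer traffic through them. We consider one service, capacitated links and service instances, and routing on simple paths, and we minimize the number of instances. Addis, Carello and Gao proved that the continuous relaxation of the Split Path formulation (SP) is never weaker than that of the Placement and Routing formulation.

We give a compact formulation that is never weaker than SP and is stronger by a factor $n/4$ on some $n$-node networks. If the network and the traffic matrix are symmetric, it is also never weaker than the exponential-size Dantzig–Wolfe formulation, which it can exceed by a factor $n/3$. On symmetric networks of maximum degree $\Delta$, if no single demand exceeds a capacity, its relaxation can be rounded with a constant-factor loss after multiplying the capacities by $O((\Delta+\log\log n)\log n)$. A multiplier $\Omega(\log n)$ is necessary even for $\Delta=3$, whereas no multiplier suffices for SP. Finally, under arbitrarily small traffic asymmetry, volume-independent descriptions of the single demands of size $2^{o(n^{1/5})}$ cannot always reach the Dantzig–Wolfe bound.

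**Keywords:** Virtual Network Functions, ILP formulations, Integrality gap, Extended formulations, Location, Network routing

## 1. Introduction

Network Function Virtualization replaces dedicated appliances by programs, called Virtual Network Functions (VNFs), which run on servers attached to the nodes of a network. Every demand has to meet the function it needs on the way to its destination. Placement and routing must therefore be planned together. Exact methods use integer programming, and their efficiency depends on the bound given by the continuous relaxation.

### 1.1. Modeling paradigms: arc flows vs complete routes

The Placement and Routing formulation (PR) has one flow per demand, coupled with a location model. The Split Path formulation (SP) has two flows per demand, one before and one after the service. Both have polynomial size. A Dantzig–Wolfe formulation (DW) instead has a variable for each choice of a simple path and of a service node on it. It has exponential size, and it implies every linear inequality that is valid for the routes of one demand.

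### 1.2. A short literature review

Addis, Carello and Gao [2, Theorem 3.1] prove that the bound of SP is at least that of PR, and show an instance where the two bounds are 2 and 1. Mouaci et al. [12] develop two extended formulations, solved by branch-and-price, for a variant with service chains and latency constraints. We use DW as the counterpart of that approach for the present problem.

The closest work to ours is that of Charikar et al. [7]. They index flows by the processing node, tie them to the opening variables, and round by independent sampling with a logarithmic loss. Their demands are splittable and may visit a node twice. Rost and Schmid [15] also copy a flow model for each location, in virtual network embedding. Andreev et al. [5] use tree embeddings to locate sources with a polylogarithmic capacity violation, in a model without a simple path requirement.

Routing one demand on a simple path through a given node is a flow problem in undirected graphs and is NP-hard in directed ones; see [3, 9].

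### 1.3. Some remarks on the current state of the art

The theorem of [2] orders two bounds, but does not say how far they are from the DW bound or from the optimum. The guarantees of [5, 7] do not answer this question, because removing the cycles of a walk may also remove its service node. We are not aware of an earlier compact formulation that provably reaches the DW bound on all symmetric instances, or of a constant-factor rounding with polylogarithmic capacity violation that keeps the paths simple.

### 1.4. Paper contribution

We study a *Disaggregated Split Path* formulation (DSP). It combines the disaggregation of [7] with node constraints like those of [2], imposed separately for each service node.

- DSP dominates SP on every instance. On symmetric networks with symmetric traffic it also dominates DW. Both improvements can be linear in the number of nodes. On uncapacitated symmetric networks its bound equals the optimum (Theorem 3.1).
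- On symmetric networks, if each demand fits the capacities, the DSP bound is attained up to a constant factor once the capacities are multiplied by $O((\Delta+\log\log n)\log n)$ (Theorem 3.2). For bounded degree this multiplier is optimal up to a factor $O(\log\log n)$.
- With asymmetric traffic, no formulation built from polynomial-size, volume-independent descriptions of the single demands always reaches the DW bound (Theorem 4.1). No complexity assumption is needed.

Section 2 defines the problem and gives two properties of simple paths. Section 3 presents and compares the formulations. Section 4 treats asymmetric traffic, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Problem description and properties

We use the model of [2]. The network is a directed graph $G=(N,A)$ with $n\ge3$ nodes and without loops or parallel arcs. Each arc has capacity $u$. Each node may host one VNF instance of capacity $q$, and is then called *open*. A demand $k\in D$ has an origin $o_k$, a destination $t_k\ne o_k$ and a volume $d_k>0$.

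A *route* of $k$ is a pair $(v,P)$, where $P$ is a simple $o_k$–$t_k$ path and $v\in P$ is the service node. One route must be chosen for each demand, within the capacities, so that as few nodes as possible are open. The optimum is denoted by $\mathrm{OPT}$ or $\mathrm{OPT}(u,q)$. Infeasible problems have value $+\infty$.

We write $y(S)=\sum_{i\in S}y_i$, $[\cdot]$ for an indicator, and $\delta^+(i)$, $\delta^-(i)$ for the arcs leaving and entering $i$.

### 2.1. General remarks

The network is *symmetric* if $(i,j)\in A$ implies $(j,i)\in A$. Each of the two arcs keeps its own capacity $u$. We then also view $G$ as an undirected graph, of maximum degree $\Delta$. We assume it connected, since its components do not interact.

Let $\tau_{ij}$ be the total volume of the demands from $i$ to $j$. The *imbalance* of the traffic is
$$\alpha=\max_{\tau_{ij}+\tau_{ji}>0}\frac{2\max\{\tau_{ij},\tau_{ji}\}}{\tau_{ij}+\tau_{ji}}\in[1,2].$$
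The traffic is *symmetric* if $\alpha=1$.

### 2.2. Simple paths through a given node

Both properties below concern symmetric networks and two nodes $o\ne t$. They rest on classical arguments: ear decompositions, and the reversal of one half of a path (see [3]). The first allows a demand to change its service node.

**Property 2.1.** Let $P,P'$ be simple $o$–$t$ paths, let $v\in P$ and $w\in P'$ be distinct, and let $P''$ be a simple $v$–$w$ path. Every node of $P''$ lies on a simple $o$–$t$ path in the undirected graph $P\cup P'\cup P''$.

*Proof.* Join a new node $r$ to $o$ and $t$, so that $P$ becomes part of a cycle. Adding to a biconnected graph a simple path with two distinct ends in it preserves biconnectivity, because the path splits into existing edges and open ears. Add first $P'$ and then $P''$. In the resulting graph, $r$ and any node of $P''$ lie on a common cycle. Delete $r$ from this cycle. ■

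**Property 2.2.** Let $f$ be a unit flow from $o$ to $v$ and $g$ a unit flow from $v$ to $t$, where a flow with equal ends is a circulation. Suppose that $x=f+g$ satisfies $x(\delta^-(i))\le[i\ne o]$ for all $i$. Then some probability distribution on the simple $o$–$t$ paths through $v$ uses each edge $\{i,j\}$ with probability at most $x_{ij}+x_{ji}$.

*Proof.* If $v\in\{o,t\}$, decompose the unit $o$–$t$ flow $x$ into paths and cycles, and discard the cycles.

Otherwise set $\varphi_{ij}=f_{ji}+g_{ij}$. This flow sends one unit from $v$ to $o$ and one from $v$ to $t$, and
$$\varphi(\delta^-(i))=x(\delta^-(i))+[i=o]-[i=v]\le[i\ne v].$$
The flows with these supplies and node capacities form an integral polytope, as node splitting shows. An integer point of it decomposes into a $v$–$o$ path, a $v$–$t$ path and cycles. No node is entered twice, so the two paths share only $v$. Their union is a simple $o$–$t$ path through $v$. Writing $\varphi$ as a convex combination of integer points gives the distribution. ■

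## 3. Mathematical formulation

Variable $y_v$ opens node $v$, and $z_v^k$ assigns demand $k$ to it. Variable $x_a^{kv}$ states that $k$ is served at $v$ and uses arc $a$. The common part is
$$\min\ y(N)\tag{1}$$
$$\sum_{v\in N}z_v^k=1\qquad\forall k\in D\tag{2}$$
$$0\le z_v^k\le y_v\le1\qquad\forall k\in D,\ v\in N\tag{3}$$
$$\sum_{k\in D}d_kz_v^k\le q\qquad\forall v\in N\tag{4}$$
$$\sum_{k\in D}\sum_{v\in N}d_kx_a^{kv}\le u\qquad\forall a\in A.\tag{5}$$
A closed node serves no traffic, so the following *linking constraints* are valid:
$$\sum_{k\in D}d_kz_v^k\le q\,y_v\qquad\forall v\in N\tag{6}$$
$$\sum_{k\in D}d_kx_a^{kv}\le u\,y_v\qquad\forall v\in N,\ a\in A.\tag{7}$$

**DSP** consists of (1)–(7) and, for all $k\in D$ and $v,i\in N$,
$$x^{kv}=f^{kv}+g^{kv},\qquad f^{kv},g^{kv}\ge0\tag{8}$$
$$f^{kv}(\delta^+(i))-f^{kv}(\delta^-(i))=z_v^k\,([i=o_k]-[i=v])\tag{9}$$
$$g^{kv}(\delta^+(i))-g^{kv}(\delta^-(i))=z_v^k\,([i=v]-[i=t_k])\tag{10}$$
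$$x^{kv}(\delta^-(i))\le z_v^k\,[i\ne o_k].\tag{11}$$
It has $O(n|D|(n+|A|))$ variables and constraints. With binary variables it models the problem exactly. Indeed, if $z_v^k=1$, the two flows contain an $o_k$–$v$ path and a $v$–$t_k$ path, whose concatenation is simple by (11).

**SP** [2] consists of (1)–(4) and two nonnegative flows $f^k,g^k$ per demand. Their net outflows at $i$ are $[i=o_k]-z_i^k$ and $z_i^k-[i=t_k]$. At most one unit of $f^k+g^k$ enters each node, at most one unit leaves it, and $\sum_kd_k(f_a^k+g_a^k)\le u$ for every arc. We will not need the constraints of PR.

**DW** consists of (1)–(5), a variable $\lambda_{vP}^k\ge0$ for each route, and
$$z_v^k=\sum_P\lambda_{vP}^k,\qquad x_a^{kv}=\sum_{P\ni a}\lambda_{vP}^k.\tag{12}$$
**DW⁺** is DW with (6) and (7) added. We write $\mathrm{DW}^+[u']$ for DW⁺ with arc capacity $u'$.

The value of the continuous relaxation of a formulation $F$ is denoted by $\mathrm{LP}(F)$. From now on, a solution of a formulation means a solution of its relaxation.

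### 3.1. Relation between the formulations

**Theorem 3.1.**

(i) On every instance,
$$\mathrm{LP(PR)}\le\mathrm{LP(SP)}\le\mathrm{LP(DSP)}\le\mathrm{LP(DW^+)}\le\mathrm{OPT}.$$

(ii) On a symmetric network, $\mathrm{LP(DSP)}\ge\mathrm{LP}(\mathrm{DW}^+[\alpha u])$. If the traffic is symmetric too, then
$$\mathrm{LP(DSP)}=\mathrm{LP(DW^+)}\ge\mathrm{LP(DW)}.$$

(iii) On a symmetric network with $u,q\ge\sum_kd_k$, we have $\mathrm{LP(DSP)}=\mathrm{OPT}$.

(iv) For infinitely many $n$, there are feasible instances with $\mathrm{LP(DSP)}\ge\frac n4\mathrm{LP(SP)}$, and feasible instances with $\mathrm{LP(DSP)}\ge\frac n3\mathrm{LP(DW)}$. In both families the network and the traffic are symmetric.

*Proof.* (i) The first inequality is Theorem 3.1 of [2]. For the second, put $f^k=\sum_vf^{kv}$ and $g^k=\sum_vg^{kv}$. Summing (9), (10) and (11) over $v$ gives the balance and inflow constraints of SP. The outflow at $i$ equals the inflow plus $[i=o_k]-[i=t_k]$, so it is at most one. Constraint (5) gives the arc capacities.

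For the third inequality, cut each route $(v,P)$ at $v$. Assign the first part to $f^{kv}$ and the second to $g^{kv}$, with weight $\lambda_{vP}^k$. The last inequality holds because (6) and (7) are valid.

(ii) Take a solution of DSP. Whenever $z_v^k>0$, apply Property 2.2 to $f^{kv}/z_v^k$ and $g^{kv}/z_v^k$, and multiply the distribution by $z_v^k$. We obtain a measure $m_v^k$ of mass $z_v^k$ on the undirected simple paths between $o_k$ and $t_k$ through $v$. The paths containing edge $\{i,j\}$ have mass at most $x_{ij}^{kv}+x_{ji}^{kv}$. If $z_v^k=0$, let $m_v^k=0$.

Group the demands by their unordered pair of ends. For the group $\Gamma$ with ends $o,t$, define
$$m_v=\frac1{\tau_{ot}+\tau_{to}}\sum_{k\in\Gamma}d_k\,m_v^k.$$
For each $k\in\Gamma$ set $\lambda_{vP}^k=m_v(P)$, orienting $P$ from $o_k$ to $t_k$.

The new assignment vectors are convex combinations of the old ones, so (2) and (3) hold with the same $y$. The volume served at each node is unchanged, so (4) and (6) hold.

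On a given path, the demands from $o$ and the demands from $t$ cross each edge in opposite directions. The traffic of $\Gamma$ served at $v$ therefore loads arc $(i,j)$ by at most
$$\max\{\tau_{ot},\tau_{to}\}\sum_{P\ni\{i,j\}}m_v(P)\le\frac\alpha2\sum_{k\in\Gamma}d_k\,(x_{ij}^{kv}+x_{ji}^{kv}).$$
Summing over the groups and using (7) for both arcs gives at most $\alpha uy_v$. Summing also over $v$ and using (5) gives at most $\alpha u$. Hence we have a solution of $\mathrm{DW}^+[\alpha u]$ with the same value. For $\alpha=1$, combine this with (i).

(iii) Let $B_k$ be the set of nodes lying on simple $o_k$–$t_k$ paths. By Property 2.2, every solution of DSP has $y(B_k)\ge z^k(B_k)=1$. Fix a rooted spanning tree. By Property 2.1, each $B_k$ induces a subtree of it.

We apply the classical greedy rule for subtrees. Among the sets $B_k$ without an open node, select one whose top node is deepest, open that node, and repeat. Every remaining set that meets the selected one contains the opened node. The selected sets are thus pairwise disjoint, and at most $y(N)$ nodes are opened. Every demand can then be served, since the capacities are not binding.

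(iv) See the next two examples. ■

**Example 3.1.** Take $p$ cycles $(a_j,o_j,b_j,t_j)$ and join $b_j$ to $a_{j+1}$ for $j<p$, so that $n=4p$. Place unit demands from $o_j$ to $t_j$ and from $t_j$ to $o_j$, and let $u,q\ge2p$. No demand can leave its cycle, so $\mathrm{LP(DSP)}=\mathrm{OPT}=p$.

In SP, set $y$ and every $z^k$ to $1/2$ at $a_1$ and $b_p$. Half of a demand of cycle $j$ goes from its origin to $a_j$, follows a simple path to $a_1$, returns along it, and moves to its destination. The other half does the same through $b_j$ and $b_p$. At most one unit enters or leaves any node, so $\mathrm{LP(SP)}=1$.

**Example 3.2.** Take the complete symmetric network on $p$ nodes, with a unit demand for every ordered pair, $u=2$ and $q=p(p-1)$. Direct routing shows that the instance is feasible.

In DW, let each demand choose $v$ uniformly and use the path $o_k,v,t_k$, or the direct arc if $v$ is one of its ends. Each arc carries $(2p-2)/p<2$. Thus $y_v=1/p$ is feasible and $\mathrm{LP(DW)}=1$.

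In DSP, a demand with $o_k\ne v$ brings at least $z_v^k$ units of $x^{kv}$ into $v$. By (7) and (3),
$$\sum_kz_v^k\le2(p-1)y_v+(p-1)y_v.$$
Summing over $v$ gives $\mathrm{LP(DSP)}\ge p/3$.

**Remark 3.1.** On a feasible instance with at least one demand, all the bounds lie in $[1,n]$. The ratios in (iv) therefore have the largest possible order.

**Remark 3.2.** The argument of Example 3.2, together with (6), shows that DSP implies the valid inequality VI1 of [2], which limits the traffic served at a node by its incident capacity. Adding VI1 to DW does not close the gap. Attach $p^2$ leaves to each node of that example. The DW solution now satisfies VI1, while $\mathrm{LP(DSP)}=\mathrm{LP(DW^+)}$ is unchanged because no new route appears. The ratio is still $\Omega(n^{1/3})$.

### 3.2. Relation with the integer optimum

Demands are unsplittable, so a relaxation can be feasible when the problem is not. We therefore compare the bound with the optimum under enlarged capacities. For SP this gives no guarantee: in Example 3.1 the ratio is $n/4$ however large the capacities are.

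**Theorem 3.2.** Consider a symmetric network with arbitrary traffic, and suppose that $L=\mathrm{LP(DSP)}$ is finite.

(i) Let $0<\varepsilon\le1$ and $K=75\varepsilon^{-2}\ln(8n^2)$. If $d_k\le\min\{u,q\}/K$ for all $k$, then
$$\mathrm{OPT}\big((1+\varepsilon)\alpha u,\ (1+\varepsilon)q\big)\le2KL.$$

(ii) If $d_k\le\min\{u,q\}$ for all $k$, then
$$\mathrm{OPT}(\sigma u,\sigma q)\le344\,L\qquad\text{for some }\sigma=O\big((\Delta+\log\log n)\log n\big).$$

The proof is in Appendix A; here we describe the ideas. Given Theorem 3.1, part (i) follows from the sampling of [7] and the randomized rounding of [14].

Part (ii) has to change the routes. We draw a spanning tree of low expected congestion and cut it into pieces of $y$-mass at most $1/4$, each with at most two exit nodes. We open the exits of one random piece. A demand served in that piece, and still largely unsettled, also has a service node outside it. The tree path between the two service nodes passes through an exit, and Property 2.1 turns it into a simple route through that exit. Each step opens at most two nodes and removes a constant $y$-mass in expectation.

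The next example shows that a constant factor requires a logarithmic multiplier.

**Example 3.3.** Fix an integer $r\ge1$ and take a connected cubic graph with girth $\gamma=\Omega(\log n)$, $\gamma>r$ [8]. For each directed simple path with $r$ arcs, create a unit demand from its first node to its last. Let $u=r2^{r-1}$, which is the number of such paths through an arc, and let $q=|D|$. Routing each demand on its own path, with $z_v^k=1/(r+1)$ along it and $y\equiv1/(r+1)$, is feasible for DW⁺. Hence $L\le n/(r+1)$.

Suppose that an integer solution with arc capacity $\sigma u$ opens a set $S$ with $|S|\le n/12$. In $G-S$ the number of edges exceeds the number of nodes by at least $n/4$. Repeatedly deleting nodes of degree at most one does not decrease this excess. The remaining graph has degrees two and three, so it has at least $n/2$ nodes.

Each of these nodes starts a path with $r$ arcs that avoids $S$. The corresponding demand must take a different simple path, which has at least $\gamma-r$ arcs. Summing the loads over all arcs gives $3n\sigma u\ge(n/2)(\gamma-r)$. Thus, for fixed $r$, a factor $(r+1)/12$ requires $\sigma=\Omega(\log n)$.

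## 4. Impact of asymmetric traffic

With asymmetric traffic, Theorem 3.1(ii) reaches the DW bound only for the capacity $\alpha u$. We show that no better compact model of the single demands can remove this loss entirely.

A *description* of demand $k$ is a polyhedron $Q_k$, in the variables $(z_v^k,x^{kv})_{v\in N}$, that contains the incidence vector of every route of $k$. Its *size* is the least number of inequalities in a linear system that projects onto it. Equations and auxiliary variables are not counted. Let $\mathrm{LP}(Q)$ be the value of (1)–(7) when the variables of each demand $k$ must lie in $Q_k$. Both DSP and DW⁺ have this form, with descriptions that do not depend on the volumes.

**Theorem 4.1.** There is a constant $c>0$ such that, for infinitely many $n$, some symmetric network on $n$ nodes and some list of origin–destination pairs have the following property. For all descriptions of size at most $2^{cn^{1/5}}$ and every $\varepsilon>0$, there are volumes and capacities for which $\alpha\le1+\varepsilon$, the instance is feasible, and
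$$\mathrm{LP}(Q)\le\mathrm{OPT}-1<\mathrm{LP(DW)}.$$

On these instances the DW bound, rounded up, equals the optimum, while the bound $\mathrm{LP}(Q)$, rounded up, does not. The proof is in Appendix B. We use the switches of Fortune, Hopcroft and Wyllie [9] and a lower bound of Braun et al. [6] to find a spurious point in any small description. Nearly symmetric background traffic then leaves room for that point, but not for a mixture of true routes through the same service node.

## 5. Conclusions

Indexing the flows of SP by the service node enlarges the model by a factor of order $n$ and can improve the bound by the same order. When the network and the traffic are symmetric, the resulting compact formulation dominates the Dantzig–Wolfe one. Theorem 4.1 shows that traffic symmetry cannot be dropped for any formulation of this kind.

Our comparison is theoretical, and we have not tested whether the better bound pays for the larger model in a solver. We also leave open whether the dependence on $\Delta$ in Theorem 3.2(ii) is necessary, and how far the results extend to chains of different services.

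## Appendix A. Proof of Theorem 3.2

Throughout, $(y,z,x,\lambda)$ is the solution of $\mathrm{DW}^+[\alpha u]$ built in the proof of Theorem 3.1(ii) from an optimal solution of DSP. It has $y(N)=L$, and $z^k$ depends only on the ends of $k$.

### A.1. Proof of part (i)

Put $\eta=\varepsilon/5$, so that $e^{-\eta^2K/3}=1/(8n^2)$. We use the Chernoff bounds in the following form. Let $X$ be a sum of independent nonnegative terms, each either constant or at most $M/K$. If $\mathbb EX\le M$, then $\Pr[X>(1+\eta)M]\le1/(8n^2)$. If $\mathbb EX=M$, the same bound holds for $\Pr[X<(1-\eta)M]$.

Open each node independently with probability $p_v=\min\{1,Ky_v\}$. Give route $(v,P)$ of demand $k$ the weight $\lambda_{vP}^k/p_v$ if $v$ is open, and zero otherwise. Then:

- the total weight of a demand has mean 1, and each node with $p_v<1$ contributes at most $1/K$, by (3);
- the load of an arc has mean at most $\alpha u$, and each node with $p_v<1$ contributes at most $\alpha u/K$, by (7);
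- an open node serves at most $qy_v/p_v\le q$, by (6).

There are at most $2n^2$ distinct sums of the first two kinds. By Markov's inequality, at most $2KL$ nodes are open with probability at least $1/2$. Hence some outcome opens at most $2KL$ nodes, gives each demand weight at least $1-\eta$, and loads each arc by at most $(1+\eta)\alpha u$.

Normalize the weights of each demand to one, and let the demands choose their routes independently. The expected loads are at most $\frac{1+\eta}{1-\eta}\alpha u$ on arcs and $\frac{1+\eta}{1-\eta}q$ on nodes. Since $d_k\le\min\{u,q\}/K$, the Chernoff bound applies again, to at most $n^2$ loads. Some outcome therefore exceeds $\alpha u$ and $q$ by a factor of at most $(1+\eta)^2/(1-\eta)\le1+5\eta$. ■

### A.2. Three tools

For a spanning tree $T$, let $T[v,w]$ be its path between $v$ and $w$. If $e\in T$, let $\mathrm{cut}_T(e)$ be the set of edges of $G$ joining the two components of $T-e$. If $e\notin T$, let $\mathrm{cut}_T(e)=\emptyset$.

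**Property A1** ([1, 4, 13]). Every connected graph on $n$ nodes has a distribution on its spanning trees such that $\mathbb E|\mathrm{cut}_T(e)|\le\beta$ for every edge $e$, where $\beta=O(\log n\log\log n)$.

This is the expected stretch bound of [1], transferred to unit capacities by Räcke's equivalence [13] in the form of [4, Theorem 6].

The next property is a standard kind of tree partition; see [11] for a related one.

**Property A2.** Let $T$ be a tree of maximum degree at most $\Delta$, with node weights in $[0,1/8]$ of total $W>1/2$. Its nodes can be partitioned into at most $40W$ parts of weight at most $1/4$, each assigned one or two nodes called its *gates*, so that:

- every tree path from a node of a part to a node outside it contains a gate of that part;
- every node is a gate of at most $\Delta+1$ parts.

*Proof.* Root $T$. As long as possible, select a deepest node whose remaining subtree weighs at least $1/8$, and delete that subtree. The selected set $Z_0$ has between 1 and $8W$ nodes, and every component of $T-Z_0$ weighs less than $1/8$.

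Form $Z$ by adding to $Z_0$ the nodes of degree at least three in the smallest subtree containing $Z_0$. Then $|Z|\le16W$. Every component of $T-Z$ has one or two neighbors in $Z$, and fewer than $|Z|$ components have two. Make each of the latter a part, with its two neighbors as gates.

For $i\in Z$, consider $\{i\}$ and the components whose only neighbor is $i$. Pack them into parts with gate $i$, closing a part when its weight reaches $1/8$. At most one of these parts weighs less than $1/8$. In total there are at most $2|Z|+8W\le40W$ parts. A part with gate $i$ contains $i$ or a component adjacent to $i$, which gives the last claim. ■

**Property A3.** Consider a random process that ends almost surely. Suppose that step $h$ produces $X_h,Y_h\in[0,b]$ with $\mathbb E[X_h\mid\text{past}]\le\mathbb E[Y_h\mid\text{past}]$. Then, for $s>0$,
$$\Pr\Big[\sum_hX_h>2\sum_hY_h+5bs\Big]\le e^{-s}.$$

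*Proof.* Scale so that $b=1$. For $X,Y\in[0,1]$, convexity gives
$$e^{(X-2Y)/5}\le\tfrac12\big(e^{2X/5}+e^{-4Y/5}\big)\le1+\tfrac14(X-Y).$$
Hence the partial products of $e^{(X_h-2Y_h)/5}$ form a nonnegative supermartingale. Apply Markov's inequality to its final value. ■

### A.3. Proof of part (ii)

We count the load of an edge in both directions together. Since $\alpha\le2$, the starting solution loads each edge by at most $U=4u$. Every route served at $v$ uses an edge incident to $v$, so (6) and (7) give
$$V_v:=\sum_kd_kz_v^k\le\min\{q,\Delta U\}\,y_v.\tag{13}$$
For $z_v^k>0$, let $P_v^k$ be a random path with law $\lambda_{vP}^k/z_v^k$. These paths are independent of each other and of the trees below.

**The procedure.** Let $R=\{v:y_v\le1/8\}$. Open the nodes outside $R$, of which there are at most $8L$, and keep their routes with the weights $\lambda$. Call a demand *active* if $z^k(R)>1/2$. While there is an active demand we have $y(R)>1/2$, and we perform the following step.

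1. Draw a tree $T$ as in Property A1. Partition it by Property A2, with weights $y_v[v\in R]$. Add empty parts without gates to obtain exactly $J=\lceil40y(R)\rceil$ parts.
2. Choose a part $C$ uniformly at random and open its gates.
3. Consider each active $k$, each $v\in C\cap R$ and each $w\in R\setminus C$ with $z_v^kz_w^k>0$. The path $T[v,w]$ contains a gate of $C$. By Property 2.1, $P_v^k\cup P_w^k\cup T[v,w]$ contains a route of $k$ served at that gate. Distribute the weight $z_v^kz_w^k/z^k(R\setminus C)$ over these routes, according to the law of $(P_v^k,P_w^k)$.
4. Replace $R$ by $R\setminus C$.

For an active demand, $z^k(R\setminus C)\ge z^k(R)-y(C\cap R)>1/4$. The weight in item 3 is therefore at most $4z_v^kz_w^k$, and its sum over $w$ is $z_v^k$. Consequently, when a demand is first inactive, its routes have total weight $1-z^k(R)\ge1/2$.

**Number of open nodes.** Given the past and $T$, each node of $R$ belongs to $C$ with probability $1/J$. A step thus decreases $y(R)$ in expectation by $y(R)/J\ge1/42$. So the expected number of steps is at most $42L$, and the procedure ends almost surely.

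A step also decreases $\ln y(R)$ by at least $y(C\cap R)/y(R)$, which has conditional mean $1/J$. Before and after any step, $y(R)\in[1/4,n]$. Hence the sum $\Theta$ of the values $1/J$ over all steps has mean at most $\ln(4n)$.

By Markov's inequality, with probability at least $1/2$ there are at most $168L$ steps and $\Theta\le4\ln(4n)$. In that case at most $8L+336L=344L$ nodes are open.

**Edge loads.** Put $s=\ln(4n^2)$. Fix an edge $e$ and define
$$c_v=4\sum_kd_kz_v^k\sum_{w\in N}z_w^k\,\Pr\big[e\in P_v^k\cup P_w^k\cup T[v,w]\big].$$
The probability is over the paths and the tree, so $c_v$ does not depend on the step. By (13), $c_v\le4\Delta Uy_v$.

For every edge $e'$ we have $\sum_{k,v}d_kz_v^k\Pr[e'\in P_v^k]\le U$. Moreover, if $e\in T[v,w]$, then $P_v^k\cup P_w^k$ contains an edge of $\mathrm{cut}_T(e)$, because it is connected and contains $v$ and $w$. Therefore
$$\sum_vc_v\le4\big(2U+2U\,\mathbb E|\mathrm{cut}_T(e)|\big)\le8U(1+\beta).$$

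Let $X_h$ be the load added to $e$ in step $h$, and let $Y_h=\sum_{v\in C\cap R}c_v$ for that step. Both are at most $\Delta U$, by (13) and $y(C\cap R)\le1/4$. Since each node of $R$ is chosen with probability $1/J$ whatever the tree is,
$$\mathbb E[X_h\mid\text{past}]\le\frac1J\sum_{v\in R}c_v=\mathbb E[Y_h\mid\text{past}].$$
Each node leaves $R$ at most once, so $\sum_hY_h\le\sum_vc_v$. By Property A3, except with probability $1/(4n^2)$, the final load of $e$ is at most
$$U+16U(1+\beta)+5\Delta Us.$$

**Service loads.** Fix a node $i$. Its initial load is at most $q$. By (13), it receives at most $q/4$ each time it is a gate of the chosen part. This event has conditional probability at most $\min\{1,(\Delta+1)/J\}$. Apply Property A3 with $X_h$ the indicator of the event and $Y_h$ this bound. Except with probability $1/(4n^2)$, the event occurs at most $2(\Delta+1)\Theta+5s$ times.

**Choice of the routes.** There are at most $n^2$ edges and nodes in all. Hence, with probability at least $1/4$, at most $344L$ nodes are open and all loads are within a factor $O(\beta+\Delta\log n)$ of the capacities. Fix such an outcome.

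Normalizing the weights of each demand at most doubles the loads. Let the demands now choose their routes independently. Apply Property A3 to each load, with $X_k$ the contribution of demand $k$, $Y_k=\mathbb EX_k$, and $b=u$ or $b=q$. With positive probability every load is at most twice its mean plus $5bs$. This proves the claim with $\sigma=O(\beta+\Delta\log n)$. ■

**Remark A1.** Any bound $\beta=O(\log n)$ in Property A1 gives $\sigma=O(\Delta\log n)$, which matches Example 3.3 for bounded degree. Logarithmic embeddings are the subject of the recent preprint [10], on which we do not rely.

## Appendix B. Proof of Theorem 4.1

We use two results of [6, Theorem 1 and Section 3].

- If a polyhedron of size $r$ contains given points and satisfies given inequalities, then the matrix of the slacks of these points in these inequalities has nonnegative rank at most $r+1$.
- The matrix $(|I\cap B|-1)^2+1$, indexed by $I,B\subseteq\{1,\dots,m\}$, has nonnegative rank $2^{\Omega(m)}$.

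### B.1. A directed graph

Let $m$ be large and $M=m(m-1)$. We build a digraph $H$ from $M$ switches of the kind introduced in [9]. Take nodes $X_0,\dots,X_M$ and $Y_0,\dots,Y_M$, with $X_0=Y_0=v$ and $X_M=o$. Switch $h\in\{1,\dots,M\}$ has six nodes of its own, $a^s,b^s,c^s$ for $s\in\{0,1\}$, and the arcs
$$X_h\to a^s\to b^s\to X_{h-1},\qquad Y_{h-1}\to b^s\to c^s\to Y_h,\qquad c^s\to a^{1-s}.$$
The last arc is called *passage $s$*. Label the switches by the ordered pairs $(i,j)$ of distinct elements of $\{1,\dots,m\}$.

From $Y_M$ to a new node $t$, place a series of stages. Each stage consists of parallel branches from one junction node to the next.

- For each $i$ there is a stage with two branches. One is a single arc $\mathrm{off}_i$. The other is a path $\mathrm{on}_i$, which traverses passage 0 of every switch $(i,j)$ in turn, using new connecting arcs.
- For each $i<j$ there is a stage with three branches. One is a single arc $\mathrm{pay}_{ij}$. The other two traverse passage 1 of switch $(i,j)$ and of switch $(j,i)$, respectively.

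Finally, add a node $v'$ and three *extra* arcs $o\to t$, $t\to v'$ and $v'\to o$. No simple $o$–$t$ path through $v$ uses an extra arc.

For $I\subseteq\{1,\dots,m\}$, let the weight $w_I$ be 1 on $\mathrm{off}_i$ for $i\in I$, 2 on $\mathrm{pay}_{ij}$ for $i,j\in I$, and 0 elsewhere.

**Property B1.** Every simple $o$–$t$ path of $H$ through $v$ has $w_I$-weight at least $|I|-1$. For each $B\subseteq\{1,\dots,m\}$, there is such a path $P_B$ with
$$w_I(P_B)=|I|-1+(|I\cap B|-1)^2\qquad\text{for all }I.$$

*Proof.* Split the path at $v$ into $P_1$ and $P_2$. Suppose that $X_{h-1}\in P_1$ and $Y_{h-1}\in P_2$, which is true for $h=1$. In switch $h$, the path $P_1$ enters $X_{h-1}$ from some $b^s$. Simplicity now forces the following, in this order:

- $P_2$ goes from $Y_{h-1}$ to $b^{1-s}$ and then to $c^{1-s}$;
- $P_1$ enters $b^s$ from $a^s$, and enters $a^s$ from $X_h$;
- $P_2$ goes from $c^{1-s}$ to $Y_h$.

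Thus passage $1-s$ is blocked, and only the two nodes of passage $s$ remain free. By induction this holds in every switch, and $P_2$ reaches $Y_M$.

If $P_2$ later enters a free passage, it must cross it and continue along the same branch, since the other successors are already used. It therefore follows one branch per stage and uses at most one passage per switch. Conversely, every choice of branches with at most one passage per switch extends to a simple path through $v$, by choosing $s$ accordingly in each switch.

Let $B$ be the set of indices $i$ for which $\mathrm{on}_i$ is used, and let $\rho=|I\cap B|$. The arc $\mathrm{pay}_{ij}$ is forced when $i,j\in B$. The weight is therefore at least
$$|I|-\rho+\rho(\rho-1)=|I|-1+(\rho-1)^2.$$
For any $B$, all the other pay arcs can be avoided simultaneously, which gives $P_B$. ■

### B.2. The network and the demands

Let $\mu=\Theta(m^2)$ be the number of arcs of $H$, and let $\kappa=\mu m+2$. Replace each arc of $H$ by an undirected path of $\kappa$ edges. These are the *core* edges. Each has a *forward* arc, which agrees with the arc of $H$, and a *backward* arc. A forward arc inherits the weight $w_I$ of its arc of $H$.

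For each core edge $e$, attach a new node $p_e$ to one of its ends. Let $F$ consist of $v$, $v'$ and all the nodes $p_e$. Attach a new leaf to each node of $F$. The resulting symmetric network has $n=\Theta(m^5)$ nodes.

There is one demand in each direction between:

- $o$ and $t$;
- each node of $F$ and its leaf;
- $p_e$ and $j$, for each core edge $e=\{i,j\}$ with $p_e$ attached to $i$.

We call the demand from $p_e$ to $j$ the *background demand* of arc $(i,j)$, and the opposite one the background demand of $(j,i)$.

Now fix descriptions of size at most $2^{cn^{1/5}}$, and consider that of the demand from $o$ to $t$. Impose $z_v=1$ and set all variables of the other service nodes to zero. Require the remaining arc vector $x$ to lie in $[0,1]^A$ and to vanish outside the forward arcs that come from non-extra arcs of $H$. The resulting polyhedron $Q'$ has size at most $2^{cn^{1/5}}+2|A|$ and contains all the subdivided paths $P_B$.

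Put $W_I(x)=\kappa^{-1}\sum_{a\text{ forward}}w_I(a)x_a$. Suppose that $W_I(x)\ge|I|-2$ held on $Q'$ for every $I$. By Property B1, the slack of $P_B$ would be $(|I\cap B|-1)^2+1$. For small $c$ and large $m$, this contradicts the two results of [6]. Hence there are $I$ and $x^*\in Q'$ with
$$W_I(x^*)<|I|-2.\tag{14}$$

Let $\xi$ equal 1 on the forward arcs of the three extra paths, and $x^*$ elsewhere. Put $\theta=\min\{\varepsilon,1/2\}$. The background demand of arc $a$ gets volume $1-\theta\xi_a$, and every other demand gets volume $\theta$. Set $u=1$ and $q=\sum_kd_k$. The imbalance is at most $2/(2-\theta)\le1+\varepsilon$.

### B.3. Comparison of the bounds

Open the nodes of $F$. Route each background demand on its two-arc path and serve it at $p_e$. Serve the leaf demands in $F$. Route the demand from $t$ to $o$ on the extra paths through $v'$, and serve it there. For the demand from $o$ to $t$, use $x^*$ with service at $v$.

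Every arc carries at most 1, and (6) and (7) hold because $y$ is binary and closed nodes serve nothing. Thus $\mathrm{LP}(Q)\le|F|$. If we route the last demand on the extra path from $o$ to $t$ instead, and open $o$, we get an integer solution. So $\mathrm{OPT}\le|F|+1$.

It remains to show that $\mathrm{LP(DW)}>|F|$, which also gives $\mathrm{OPT}=|F|+1$. Suppose that DW has a solution of value at most $|F|$. The leaf demands force $y$-mass at least 1 on each node of $F$ together with its leaf. Hence $y$ vanishes on all other nodes, and the demand from $o$ to $t$ is served only at $v$ or $v'$.

Give length $\ell_a=1+\mu w_I(a)$ to each forward arc, $\ell_a=1+\mu m$ to each backward arc, and length zero to all other arcs.

Each core arc is a shortest path between its ends. Indeed, any other simple path between them contains the other $\kappa-1=\mu m+1$ edges of the same subdivided arc, each of length at least 1. So every route of the background demand of $a$ has length at least $\ell_a$.

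A simple $o$–$t$ path crosses each subdivided arc completely or not at all. If it crosses one backward, its length is at least $\kappa\mu m$. Otherwise it is a directed path of $H$. It then avoids $v'$, and if it contains $v$, its length is at least $\kappa\mu(|I|-1)$ by Property B1. Hence every route used by the demand from $o$ to $t$ has length at least $\kappa\mu(|I|-1)$.

Multiplying (5) by $\ell_a$ and summing over the arcs gives the metric inequality
$$\sum_a\ell_a\ge\sum_a\ell_a(1-\theta\xi_a)+\theta\kappa\mu(|I|-1),$$
that is, $\sum_a\ell_a\xi_a\ge\kappa\mu(|I|-1)$.

On the other hand, $\xi\le1$ is supported on the $\kappa\mu$ forward arcs, and the extra arcs have weight zero. By (14),
$$\sum_a\ell_a\xi_a\le\kappa\mu+\kappa\mu\,W_I(x^*)<\kappa\mu(|I|-1),$$
a contradiction. ■
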